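# Multi-Product Pricing between Max-Buying and Min-Buying

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-parametric multi-product pricing, a seller who knows the profiles of $m$ consumers sets prices to maximize revenue. The problem has a constant-factor approximation if consumers buy the most expensive product they can afford, and is nearly logarithmically hard if they buy the cheapest. We ask what happens in between, when they buy the second most expensive product, the median one, or a random one. We study all rules that choose by position in the price order and satisfy a regularity condition, with one budget per consumer and no price ladder.

For $L$ distinct budgets we give an algorithm whose ratio is an explicit function of the rule. Assuming the Unique Games Conjecture and $P\neq NP$, this ratio is optimal up to an absolute constant for every deterministic regular rule. It jumps from $\Theta(1)$ for the most expensive product to $\Theta(\sqrt L)$ for the second most expensive, and no deterministic regular rule lies in between. For arbitrarily many budgets, assuming only $P\neq NP$, we show that the best ratio is $\Theta(\log m/\log\log m)$ for the median and random rules, and we determine it up to a factor $(\log m)^\varepsilon$ for every regular rule.

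## 1 Introduction

Consumer data can tell a seller which products a consumer would consider and how much she can spend. To set prices, the seller must also assume something about what she does when several of these products are affordable. In the non-parametric model of Rusmevichientong, Van Roy, and Glynn [16], two such assumptions refer only to prices. Under *Max-Buying* she takes the most expensive affordable product, and under *Min-Buying* the cheapest.

Aggarwal, Feder, Motwani, and Zhu [1] gave an $e/(e-1)$-approximation for Max-Buying. They also showed that a single price is an $H_m$-approximation for $m$ consumers under any buying rule, where $H_m$ is the harmonic number. For Min-Buying little more is possible. Following Briest and Krysta [6] and Briest [5], Chalermsook, Chuzhoy, Kannan, and Khanna [7] ruled out a ratio of $\log^{1-\varepsilon}m$ unless NP has quasi-polynomial algorithms; see also [8]. Cui et al. [9] recently analyzed a single price for Min-Buying under distributional assumptions.

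Consumers, however, often avoid both extremes and choose an intermediate option [19]. Shioda, Tunçel, and Hui [18] gave integer programs for consumers who choose at random among the affordable products. We know of no work on the approximability of such intermediate rules beyond the single-price bound. Where, between the top and the bottom of the price list, does the problem become hard, and how hard does it become?

Consider $n$ products in unlimited supply, with no price ladder. Consumer $j$ has a set $S_j$ of products and one budget $B_j$. Prices $P_i$ lie in $(0,\infty]$, and a product priced at $\infty$ is *withdrawn*. The consumer sorts the products $i\in S_j$ with $P_i\le B_j$ by price. If there are any, she buys one, at a position whose distribution depends only on their number. We call this model *Position-Buying*. The seller maximizes expected revenue. A rule is described by

$$\psi(h,c)=\Pr[\text{she buys one of the top } h \text{ among } h+c \text{ affordable products}].$$

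Thus $\psi(0,c)=0$, and $\psi(h,0)=1$ for $h\ge1$. We assume that $\psi$ is rational and computable in time polynomial in $h+c$. We distinguish three properties.

1. A rule is *deterministic* if $\psi$ takes only the values 0 and 1.
2. It is *monotone* if $\psi$ is nondecreasing in $h$ and nonincreasing in $c$.
3. It is *regular* if $\psi(h',c')\ge\psi(h,c)$ whenever $h'\ge h\ge1$ and $c'/h'\le c/h$. That is, the top group loses no demand when it grows both in size and in share.

Regular rules are monotone. Our algorithm needs regularity, while the negative results need only monotonicity. The approximability of a rule is governed by two quantities:

$$a(k)=\max_{1\le r\le k}\frac rk\,\psi(1,r-1),\qquad s(k)=\max_{h_1+\dots+h_t\le k}\ \sum_{u=1}^t\psi(h_u,\,h_1+\dots+h_{u-1}).$$

The second maximum is over sequences of positive integers, which we call *blocks*. The quantity $a(k)$ measures how often one expensive product out of $k$ is sold after the products are thinned at random. The quantity $s(k)$ measures how many budget levels can be charged in full by one list of $k$ prices. Define

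$$\Gamma(L)=\min_{1\le k\le L}\ \max\left\{\frac1{a(k)},\ \frac L{s(k)}\right\}.$$

Throughout, $\log m$ means $\lceil\log_2 2m\rceil$. For every regular rule we obtain a ratio of $O(\Gamma(L))$ when there are $L$ distinct budgets, and $O(\Gamma(\log m))$ in general.

Suppose $P\ne NP$. The second bound is then optimal up to $(\log m)^\varepsilon$, and up to a constant for the median and random rules. Suppose also the Unique Games Conjecture (UGC), a proof of which was recently announced [14]. The first bound is then optimal up to an absolute constant for deterministic rules, and up to $O(1+\ln\Gamma(L))$ for randomized ones. It follows that a regular rule admits a constant ratio exactly when the top product is bought with probability bounded away from zero.

The table lists some regular rules; $k$ is the number of affordable products. If fewer than $r$ products are affordable, the rule in the second row takes the cheapest. Lower bounds assume $P\neq NP$, and those in the middle column also assume the UGC.

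| Product bought | $L$ distinct budgets | Any number of budgets: Upper [Lower] |
|---|---|---|
| Most expensive [1] | $\Theta(1)$ | $\Theta(1)$ |
| $r$th most expensive, fixed $r\ge2$ | $\Theta(\sqrt L)$ | $O(\sqrt{\log m})$ $[(\log m)^{1/2-\varepsilon}]$ |
| $\lceil k^\gamma\rceil$th most expensive, rational $0<\gamma<1$ | $\Theta(L^{1/(2-\gamma)})$ | $O((\log m)^{1/(2-\gamma)})$ $[(\log m)^{1/(2-\gamma)-\varepsilon}]$ |
| Median ($\lceil k/2\rceil$th most expensive) | $\Theta(L/\log L)$ | $\Theta(\log m/\log\log m)$ |
| Uniformly random | $\Theta(L/\log L)$ | $\Theta(\log m/\log\log m)$ |
| Cheapest | $\Theta(L)$ | $\Theta(\log m)$ |

Section 2 gives the algorithm and evaluates $\Gamma$ for these rules. Section 3 proves the negative results. Section 4 shows that the differences among the last five rows nearly vanish if budgets may depend on the product. Section 5 lists open problems.

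## 2 An Algorithm for Position-Buying

Both $a(k)$ and $s(k)$ are computable in time polynomial in $k$, the latter by dynamic programming over the total size of the blocks. We first record some of their properties. Let $\bar a(k)=\frac1k\sum_{c=0}^{k-1}\psi(1,c)$.

**Lemma 1** *For every monotone rule:*

*(a) $1\le k\,a(k)\le k\,\bar a(k)\le s(k)\le k$, and $s(2k)\le3s(k)$.*

*(b) $\bar a(k)\le a(k)\,(1+\ln(1/a(k)))$, and $\bar a(k)=a(k)$ if the rule is deterministic.*

*(c) For each $L$ there is $k\le L$ with $a(k)\le1/\Gamma(L)$ and $s(k)\le3L/\Gamma(L)$.*

*(d) $\Gamma(L')\le(L'/L)\,\Gamma(L)$ for $L'\ge L$.*

**Proof:** (a) The chain follows because $\psi(1,0)=1$, $\psi(1,\cdot)$ is nonincreasing, and blocks of size one are allowed. Given blocks of total size at most $2k$, split them into the longest prefix of total size at most $k$, the next block, and the rest. The rest has total size less than $k$, and its terms only grow when the earlier blocks are deleted. Hence $s(2k)\le2s(k)+1\le3s(k)$.

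(b) We have $\psi(1,r-1)\le\min\{1,k\,a(k)/r\}$ for $r\le k$. So $k\,\bar a(k)\le\int_0^k\min\{1,k\,a(k)/x\}\,dx$, which is the stated bound. For a deterministic rule, $\psi(1,\cdot)$ is the indicator of an initial segment, so $\bar a=a$.

(c) Take the least $k$ with $1/a(k)\ge L/s(k)$. By (a), $k\le L$, and so $1/a(k)\ge\Gamma(L)$. If $k>1$, minimality gives $L/s(k-1)\ge\Gamma(L)$, and $s(k)\le3s(k-1)$. If $k=1$, then $L=1$ and the claim is trivial.

(d) Use the same $k$ in the definition of $\Gamma$. $\square$

Fix $k\le L$. Call consumer $j$ *narrow* if $|S_j|\le k$, and *broad* otherwise. For narrow consumers we solve the Max-Buying problem and then withdraw products at random, in the manner of Balcan and Blum [4].

**Lemma 2** *For a monotone rule, we can sample in polynomial time prices whose expected revenue is at least $a(k)/7$ times the optimal revenue from narrow consumers.*

**Proof:** At any prices, Max-Buying earns at least as much as the given rule. Run the $e/(e-1)$-approximation for Max-Buying [1, Theorem 3] on the narrow consumers. Let $r$ attain $a(k)$. Keep each product at its price independently with probability $r/(2k)$, and withdraw it otherwise.

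The product that a narrow consumer took under Max-Buying is kept with probability $r/(2k)$. Independently, by Markov's inequality, at most $r-1$ of her other products are kept with probability at least $1/2$. If both events occur, she pays her Max-Buying price with probability at least $\psi(1,r-1)$. We thus retain a fraction $a(k)/4$ of that revenue, and $4e/(e-1)<7$. $\square$

For broad consumers we ignore the sets $S_j$. Let $p_1<\dots<p_L$ be price levels. A consumer is in *class* $\ell$ if $p_\ell$ is the highest level within her budget. Let $h_1,\dots,h_t$ attain $s(k)$. Put each product independently in block $u$ with probability $h_u/k$. Choose $z$ uniformly from $\{1-L,\dots,L-1\}$, and price block $u$ at $p_{u+z}$. Withdraw the products that lie in no block, or in a block with $u+z\notin[L]$.

**Lemma 3** *For a regular rule, a broad consumer of class $\ell$ pays at least $p_\ell\,s(k)/(16L)$ in expectation.*

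**Proof:** We use two facts about a binomial variable. If its mean is an integer, it reaches its mean with probability at least $1/2$. If its mean exceeds 1, it does so with probability at least $1/4$ [12].

Fix $u\le t$ and condition on $z=\ell-u$, which has probability at least $1/(2L)$. Put $h=h_u$ and $c=h_1+\dots+h_{u-1}$. Let $H$ be the number of her products in block $u$, and $C$ the number in earlier blocks. She cannot afford later blocks, so she pays $p_\ell$ with probability at least $\psi(H,C)$.

Since $|S_j|>k$, the first fact gives $H+C\ge h+c$ with probability at least $1/2$. Given such a value of $H+C$, the variable $H$ is binomial with mean $(H+C)h/(h+c)\ge h\ge1$. It reaches this mean with probability at least $1/4$. In that case $H\ge h$ and $C/H\le c/h$, so regularity gives $\psi(H,C)\ge\psi(h,c)$. Hence she pays $p_\ell$ with conditional probability at least $\psi(h,c)/8$. Sum over $u$. $\square$

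**Theorem 1** *For every regular rule, Position-Buying can be approximated in deterministic polynomial time within $71\,\Gamma(\log m)$, and within $71\,\Gamma(L)$ if there are at most $L$ distinct budgets.*

**Proof:** For the first bound, put $L=\log m$ and let $k$ attain $\Gamma(L)$. Let $B$ be the largest budget of a broad consumer, and let $p_\ell=B/2^{L-\ell}$. Budgets below $p_1\le B/m$ sum to at most $B$. Every other broad budget is at most twice the level of its class. So Lemma 3 earns at least a fraction $s(k)/(64L)$ of the sum of all broad budgets. The better of the pricings in Lemmas 2 and 3 therefore has ratio at most
$$\frac7{a(k)}+\frac{64L}{s(k)}\le71\,\Gamma(L).$$
For the second bound, use $L$ levels that include all the budgets.

To derandomize, try every $z$ and fix the prices one at a time by conditional expectations. These are computable: for each consumer and price threshold, a dynamic program gives the joint distribution of the numbers of affordable products above and below the threshold. $\square$

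We now evaluate the rules of the table, taking $h\ge1$. In each case regularity can be read from the formula for $\psi$. Max-Buying has $a(k)=1$ and $s(k)=k$, so $\Gamma(L)=1$. All the other rules have $1/k\le a(k)\le2/k$.

- For the $r$th most expensive product, $\psi=1$ exactly when $h\ge r$ or $c=0$. So $s(k)=1+\lfloor(k-1)/r\rfloor$ and $\Gamma(L)=\Theta(\sqrt L)$.
- For position $\lceil k^\gamma\rceil$, $\psi=1$ exactly when $h^{1-\gamma}\ge(1+c/h)^\gamma$. Such a block has $\sum_{i=c+1}^{c+h}i^{-\gamma}\ge1$, so $s(k)=O(k^{1-\gamma})$. Blocks of size $\lceil k^\gamma\rceil$ attain this order. So $\Gamma(L)=\Theta(L^{1/(2-\gamma)})$.
- For *Median-Buying*, $\psi=1$ exactly when $h\ge c$. Each such block at least doubles the running total, so $s(k)=1+\lfloor\log_2k\rfloor$ and $\Gamma(L)=\Theta(L/\log L)$.
- For *Random-Buying*, $\psi=h/(h+c)\le\sum_{i=c+1}^{c+h}1/i$, with equality for $h=1$. So $s(k)=H_k$ and $\Gamma(L)=\Theta(L/\log L)$.
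- For Min-Buying, $\psi=1$ exactly when $c=0$. So $s(k)=1$ and $\Gamma(L)=L$.

## 3 Negative Results for Position-Buying

Throughout this section the rule is monotone. All three negative results use one construction, with geometrically spaced budgets as in [5, 6]. Each consumer has some *targets* at her own budget level and some *decoys* that do not depend on that level. The main point is that, however they are priced, the decoys help the seller on only $O(s(k))$ levels.

### 3.1 Layered Instances

Let $V$ be a finite set, and let $L,k,\tau$ be positive integers. A *pattern* consists of a set $T\subseteq V$ of at most $\tau$ targets and a list $D$ of at most $k$ decoys from $V\times[L]$. It is *clean* if the first components of its decoys are distinct and lie outside $T$.

A distribution over patterns defines a *layered instance* with product set $V\times[L]$. For each clean pattern $(T,D)$ and each level $\ell\in[L]$, there is a consumer with budget $2^\ell$, set $(T\times\{\ell\})\cup D$, and weight $2^{-\ell}\Pr[(T,D)]$. Revenue is the weighted sum of payments.

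The weights are easy to remove. Let $W$ be $L$ times the size of the support, and use $2^{L-\ell}\lfloor W\Pr[(T,D)]\rfloor$ copies of each consumer. This gives at most $2^LW$ consumers. After scaling by $1/(2^LW)$, the revenue of any pricing does not rise and falls by at most 1.

Given prices, call $(v,\ell)$ *on* if its price is at most $2^\ell$, and let $X_\ell=\{v:(v,\ell)\text{ is on}\}$. For a given pattern, level $\ell$ is *lit* if $T\cap X_\ell\ne\emptyset$. Let $c_\ell$ be the number of entries $(v,\ell')$ of $D$ that are on and have $\ell'\le\ell$.

**Lemma 4** *(a) Let $X\subseteq V$. Suppose that with probability $y$ the pattern is clean, $T$ meets $X$, and no decoy lies in $X\times[L]$. Then some pricing has revenue at least $yL$.*

*(b) Every pricing has revenue at most $50\,s(k)+\Phi$, where*
$$\Phi=\mathbb E\sum_{\ell\text{ lit}}\psi(2\tau-1,\,c_\ell).$$

**Proof:** For (a), price $(v,\ell)$ at $2^\ell$ if $v\in X$, and withdraw it otherwise. The consumers of the stated patterns pay their whole budgets.

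For (b), we first show that any nonnegative integers $h_1,h_2,\dots$ with sum at most $k$ satisfy
$$\sum_u\psi(2h_u,\,h_1+\dots+h_{u-1})\le24\,s(k).\tag{1}$$
Keep each nonzero block independently with probability $1/4$, and double the kept blocks. By Markov's inequality, the new blocks before $u$ have total size at most $h_1+\dots+h_{u-1}$ with probability at least $1/2$. So the new sequence has expected value at least $1/8$ of the left side of (1). Its value is at most $s(2k)\le3s(k)$, which proves (1).

Fix a clean pattern, and let $Y_\ell$ be the payment of its consumer at level $\ell$. Since $Y_\ell\le2^\ell$,
$$2^{-\ell}\,\mathbb E\,Y_\ell\le\sum_{d\ge1}2^{-d}\Pr[Y_\ell>2^{\ell-d}].$$
For each integer $i$, let $n_i$ be the number of decoys priced at most $2^i$. Fix $d$ and put $h=n_\ell-n_{\ell-d}$. The consumer can afford $h$ decoys priced above $2^{\ell-d}$ and $n_{\ell-d}$ cheaper ones. She can afford at most $\tau$ targets, and none unless $\ell$ is lit. Since $h+\tau\le\max\{2h,2\tau-1\}$, monotonicity gives
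$$\Pr[Y_\ell>2^{\ell-d}]\le\psi\big(2(n_\ell-n_{\ell-d}),\,n_{\ell-d}\big)+\mathbf 1[\ell\text{ lit}]\,\psi(2\tau-1,\,n_{\ell-d}).$$

Sum this over $\ell$. By (1) and monotonicity, the first terms contribute at most $24s(k)$ in each residue class modulo $d$. For the second terms, let $\ell_1<\ell_2<\cdots$ be the lit levels. For $i>d$ we have $\ell_i-d\ge\ell_{i-d}$, and hence $n_{\ell_i-d}\ge c_{\ell_{i-d}}$. So the second terms contribute at most $d+\sum_{\ell\text{ lit}}\psi(2\tau-1,c_\ell)$. As $\sum_d2^{-d}=1$ and $\sum_dd\,2^{-d}=2$,
$$\sum_\ell2^{-\ell}\,\mathbb E\,Y_\ell\le48\,s(k)+2+\sum_{\ell\text{ lit}}\psi(2\tau-1,c_\ell).$$
Now average over patterns. Including the unclean ones on the right only increases the bound. $\square$

### 3.2 Negative Result for a Fixed Number of Budgets

Suppose that the budgets are $2,4,\dots,2^L$. Rounding a price up to the next value in $Q=\{2,4,\dots,2^L,\infty\}$ changes no affordable set and lowers no payment. Pricing with sets of size $k+1$ is therefore a constraint satisfaction problem over the domain $Q$. Its payoff function $f_\ell:Q^{k+1}\to[0,1]$ is the expected payment at budget $2^\ell$, divided by $2^\ell$. One constraint $f_\ell$ on distinct variables corresponds to $2^{L-\ell}$ identical consumers.

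A solution of the *basic semidefinite relaxation* has a unit vector $b_0$, a vector $b_{i,x}$ for each variable $i$ and value $x$, and a local distribution on the variables of each constraint. Each local distribution must satisfy
$$\Pr[P_i=x]=\langle b_0,b_{i,x}\rangle,\qquad\Pr[P_i=x,\ P_{i'}=x']=\langle b_{i,x},b_{i',x'}\rangle.$$
The value of the solution is the average payoff under the local distributions.

We use the following theorem of Raghavendra [15]. Fix a finite domain and finitely many payoff functions. Suppose that some instance has relaxation value at least $v_1$ and optimum at most $v_0$. Then under the UGC, for every $0<\eta<(v_1-v_0)/2$, it is NP-hard to distinguish optimum at least $v_1-\eta$ from optimum at most $v_0+\eta$.

**Theorem 2** *Assume the UGC and $P\ne NP$. There is an absolute constant $\kappa>0$ such that, for every monotone rule and all fixed $L$ and $k$, Position-Buying with $L$ distinct budgets has no polynomial-time approximation with ratio below $\kappa\min\{1/\bar a(k),\,L/s(k)\}$.*

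**Proof:** Take $|V|=(k+1)^2$ and $\tau=1$. Choose the target and the $k$ decoys independently and uniformly. The pattern is clean with probability at least $1/2$.

To bound $\Phi$, fix a pricing and choose the level $\ell$ uniformly. The target product and the decoys are then $k+1$ independent uniform elements of $V\times[L]$. Order them with the on products first, then by increasing level, breaking ties at random. The number of decoys preceding the target is uniform on $\{0,\dots,k\}$. If the target is on, this number is at most $c_\ell$. Hence $\Phi\le L\,\bar a(k+1)\le L\,\bar a(k)$.

Consider the instance with one constraint for each clean pattern and level. By Lemma 4(b), its optimum is at most
$$v_0=100\,s(k)/L+2\,\bar a(k).$$

We construct a solution of the relaxation by matching two moments, a standard device (compare [3]). Draw $(\theta,\theta')$ as follows.

| Probability | $1/4$ | $1/2$ | $1/4$ |
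|---|---|---|---|
| $\theta$ | $0$ | $1/4$ | $1/2$ |
| $\theta'$ | $1/4$ | $0$ | $3/4$ |

Given $\theta$, price each $(v,\ell)$ independently at $2^\ell$ with probability $\theta$, and withdraw it otherwise. Let $b_{i,x}$ be the indicator of $P_i=x$ in this probability space, and let $b_0$ be the constant 1.

The local distribution of a constraint is the same, except that its target uses $\theta'$ in place of $\theta$. It is consistent with the vectors, because
$$\mathbb E\,\theta'=\mathbb E\,\theta=1/4,\qquad\mathbb E\,\theta\theta'=\mathbb E\,\theta^2=3/32.$$
With probability $1/16$ we have $\theta=0$ and the target is on. All decoys are then withdrawn and the payoff is 1. So we may take $v_1=1/16$ and apply Raghavendra's theorem.

To read the resulting instances as pricing instances, we must remove weights and repeated variables. Weights become multiplicities by rounding, as in Section 3.1. In the reduction of [15], a query is indexed by a string whose length $R$ is the Unique Games alphabet size, which may be taken arbitrarily large. Each coordinate of each query is independently resampled with a fixed probability, from a distribution that here is not a point mass. So the constraints that repeat a variable have total weight $e^{-\Omega(R)}$, and we delete them. $\square$

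**Corollary 1** *Assume the UGC and $P\neq NP$, and consider a regular rule.*

*(a) With $L$ distinct budgets, the best polynomial-time ratio lies between $\Omega(\Gamma(L)/(1+\ln\Gamma(L)))$ and $O(\Gamma(L))$. It is $\Theta(\Gamma(L))$ for deterministic rules and for Random-Buying. The constants are absolute.*

*(b) For each deterministic rule other than Max-Buying, this ratio is $\Omega(\sqrt L)$.*

*(c) A constant ratio is achievable on all instances if and only if $\inf_c\psi(1,c)>0$.*

**Proof:** Part (a) follows from Theorems 1 and 2 and Lemma 1(b,c), since $x(1+\ln(1/x))$ increases on $(0,1]$. For Random-Buying take $k=L$ in Theorem 2, where $\bar a(L)=s(L)/L=H_L/L$.

For (b), some $c_0$ has $\psi(1,c_0)=0$. Then $a(k)\le c_0/k$ and $s(k)\le k$, so $\Gamma(L)\ge\sqrt{L/c_0}$.

For (c), taking $k=L$ gives $\Gamma(L)\le1/\psi(1,L-1)$. Conversely, if $\psi(1,c)\to0$, then $a(k)\le\bar a(k)\to0$. Since $s(k)\le k$, this forces $\Gamma(L)\to\infty$, and (a) applies. $\square$

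### 3.3 Negative Result for Median-Buying and Random-Buying

Theorem 2 treats $L$ as a constant. For bounds in terms of $m$ we reduce from a 3SAT formula of size $N$, with $L=\lceil\log_2N\rceil$. The distribution over patterns will have polynomial support. The reduction then runs in polynomial time, and $L\le\log m=O(L)$.

In this subsection and the next, we first draw $T$ together with a sub-probability distribution $\mu$ on $V$, whose nonzero values are at least $1/\mathrm{poly}(N)$. We then *sample decoys from $\mu$* as follows. Take a prime $p\ge k$ of polynomial size, with $p\,\mu(v)\ge L$ whenever $\mu(v)>0$. Assign $\lfloor p\,\mu(v)/L\rfloor$ elements of $\mathbb F_p$ to each $(v,\ell)$. For uniform $x,x'\in\mathbb F_p$, let $D$ list the products assigned to $x+ix'$ for $i=1,\dots,k$, omitting unassigned elements.

The $k$ draws are pairwise independent. Each equals $(v,\ell)$ with probability between $\mu(v)/(2L)$ and $\mu(v)/L$. If the number $Z$ of decoys in a given set has mean $z>0$, Chebyshev's inequality gives
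$$\Pr[Z<z/2]\le4/z.\tag{2}$$

We use the low-error PCP of Dinur, Fischer, Kindler, Raz, and Safra [10], over a field of polylogarithmic size, in the following form. There is a constant $q$ such that, for every constant $b$, 3SAT reduces in polynomial time to a list of constraints on $q$ variables each, over an alphabet $\Sigma$ of size $L^{O(1)}$. A satisfiable formula gives a satisfiable list. For an unsatisfiable formula, no assignment satisfies more than a fraction $L^{-b}$ of the list.

**Theorem 3** *There are absolute constants $\kappa,C>0$ such that, for every monotone rule, Position-Buying has no polynomial-time approximation with ratio below $\kappa\log m/s(\log^Cm)$, unless $P=NP$. In particular, if $P\neq NP$, the best ratio for Median-Buying and for Random-Buying is $\Theta(\log m/\log\log m)$, and for Min-Buying it is $\Theta(\log m)$.*

**Proof:** Take $b=2q+1$, $\tau=|\Sigma|^q$ and $k=32q\tau^2L^3=L^{O(1)}$. Repeat each constraint $k^2L$ times, treating the copies as different constraints. Let $V$ consist of the pairs $(u,\alpha)$, where $u$ is a constraint and $\alpha$ is a satisfying assignment to its variables.

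To draw a pattern, choose $u$ uniformly. Independently for each variable $w$ of $u$, choose a set $A_w\subseteq\Sigma$ that contains the symbols pairwise independently with probability $1/2$. This needs a sample space of size $O(|\Sigma|)$ per variable. (Random halves of an alphabet are used in a similar way for set cover [13].) Let
$$T=\{(u,\alpha)\in V:\ \alpha(w)\in A_w\text{ for all variables }w\text{ of }u\}.$$
To define $\mu$, choose a variable $w$ of $u$, a constraint $u'$ containing $w$, and an assignment $\alpha'$ to the variables of $u'$, all uniformly. Output $(u',\alpha')$ if it lies in $V$ and $\alpha'(w)\notin A_w$. Sample decoys from $\mu$. By the repetition and pairwise independence, the pattern is unclean with probability at most $1/L$.

Suppose an assignment satisfies all constraints, and let $X\subseteq V$ consist of its restrictions. With probability $2^{-q}$, each $A_w$ contains the value of $w$. Then $T$ meets $X$ and $\mu(X)=0$. Lemma 4(a) gives revenue at least $2^{-q}L-1$.

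Now suppose the formula is unsatisfiable, and fix a pricing. Whenever $X_\ell$ contains a pair with first component $u$, fix one such pair $(u,\alpha_{u\ell})$. Let $\nu_{w\ell}(x)$ be the fraction of constraints $u$ containing $w$ for which $\alpha_{u\ell}$ is defined and $\alpha_{u\ell}(w)=x$. Call the value $x$ *heavy* for $(w,\ell)$ if $\nu_{w\ell}(x)>L^{-2}$, and *light* otherwise. Call $w$ *spread at $\ell$* if its light values have total mass at least $1/L$. Let $\ell_u$ be the first level at which some variable of $u$ is spread, or $\infty$ if there is none. We bound the contributions to $\Phi$ below and above $\ell_u$ separately.

If a level $\ell<\ell_u$ is lit, then $\alpha_{u\ell}$ is defined and one of two cases holds.

- All its values are heavy. Giving each variable a random heavy value satisfies such a constraint with probability at least $L^{-2q}$. So for each $\ell$, at most a fraction $L^{2q-b}=1/L$ of the constraints fall in this case.
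- It gives a light value to a variable that is not spread at $\ell$. Each such variable accounts for less than a fraction $1/L$ of the constraints containing it. So for each $\ell$, at most a fraction $q/L$ of the constraints fall in this case.

The levels below $\ell_u$ therefore contribute at most $q+1$ to $\Phi$.

Next fix $u$ with $\ell_u\le L$. Let $w$ be a variable of $u$ that is spread at $\ell_u$, with light mass $M\ge1/L$. The light mass outside $A_w$ has mean $M/2$ and variance at most $M/(4L^2)$. By Chebyshev's inequality, it is at least $M/4$ except with probability $4/L$. In that case $\mu(X_{\ell_u})\ge1/(4q\tau L)$, so the conditional mean of $c_{\ell_u}$ is at least $k/(8q\tau L^2)=4\tau L$. By (2), except with total probability $5/L$, we have $c_\ell\ge2\tau L$ for all $\ell\ge\ell_u$.

Taking $L$ blocks of size $2\tau$ shows that $L\,\psi(2\tau,2\tau L)\le s(k)$. So the levels from $\ell_u$ on contribute at most $5+s(k)$ to $\Phi$.

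By Lemma 4(b), every pricing has revenue $O(s(k))$. The gap is $\Omega(L/s(k))$, which proves the first claim. The others follow from Theorem 1 and the values of $s$ in Section 2. $\square$

### 3.4 Negative Result for All Monotone Rules

The last reduction uses too many decoys to give a bound when $s(k)$ grows quickly, as it does for the second most expensive product. We now use one target and at most $L$ decoys, at the cost of a factor $L^\varepsilon$. We need a known hardness result for conjunctions.

**Lemma 5** *For every $\beta>0$, 3SAT reduces in polynomial time to a list of conjunctions of $q=O(\log L)$ literals each. For a satisfiable formula, some assignment satisfies a fraction $\Omega(L^{-\beta})$ of the list. Otherwise, no assignment satisfies more than a fraction $1/L$. Every literal occurs as often as its negation.*

**Proof:** For each fixed $f\ge4$, the non-adaptive verifier of Samorodnitsky and Trevisan [17] reads $2f+f^2$ bits and accepts at most $2^{2f}$ answers per test. It has completeness at least $1/2$ and soundness at most $2^{1-f^2}$. Write each accepted answer as a conjunction, and pad each test to $2^{2f}$ conjunctions with unsatisfiable ones. The satisfiable fraction is then at least $2^{-2f-1}$ or at most $2^{-f^2}$.

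Place a constant-degree expander on this list, with nontrivial normalized eigenvalues at most $\lambda=2^{-f^2}$ in absolute value. A random walk with $r$ vertices stays in a set of density $\rho$ with probability at most $(\rho+\lambda)^r$, and at least $(\rho-2\lambda)^r$ if $\rho>6\lambda$ [2]. Form one conjunction from each walk with $r=\lceil(\log_2L)/(f^2-1)\rceil$ vertices. The two fractions become $\Omega(L^{-2/(f-1)})$ and at most $1/L$. Choose $f$ with $2/(f-1)\le\beta$.

Finally, add a copy of each conjunction with all its literals negated. This at most halves the first fraction and preserves the bound on the second. $\square$

**Theorem 4** *For every monotone rule and $\varepsilon>0$, Position-Buying has no polynomial-time approximation with ratio below $\Gamma(\log m)/(\log m)^\varepsilon$, unless $P=NP$.*

**Proof:** Let $k\le L$, and fix a positive $\beta<\min\{\varepsilon,1\}$. Let $V$ be the list of Lemma 5, with each conjunction repeated $k^2L$ times. Choose $t\in V$ uniformly and put $T=\{t\}$. As in the conflict graph of [11], the decoys will contradict $t$. To draw from $\mu_t$, choose a uniform literal of $t$ and a uniform occurrence of its negation, and output the conjunction containing that occurrence. Sample decoys from $\mu_t$. The pattern is unclean with probability at most $1/L$.

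If the formula is satisfiable, let $X$ be the set of conjunctions satisfied by the best assignment. Then $\mu_t(X)=0$ for $t\in X$, and Lemma 4(a) gives revenue $\Omega(L^{1-\beta})$.

Suppose it is unsatisfiable. Fix a pricing and put $\Lambda(t,\ell)=\frac1L\sum_{\ell'\le\ell}\mu_t(X_{\ell'})$. We claim that for uniform $(t,\ell)$ and every $\eta>0$,
$$\Pr[\,t\in X_\ell,\ \Lambda(t,\ell)\le\eta\,]\le2/L+q^2\eta/2.\tag{3}$$

Let $U$ be the set of pairs in this event, and let $\rho$ be its density. Let $g(t)$ be the fraction of levels $\ell$ with $(t,\ell)\in U$. Draw $t'$ from $\mu_t$ and $\ell'$ uniformly. Because opposite literals occur equally often, the joint law of $t$ and $t'$ is symmetric. Hence
$$\mathbb E\,g(t)g(t')\le2\Pr[(t,\ell)\in U,\ (t',\ell')\in U,\ \ell'\le\ell]\le2\eta\rho.$$
For a variable $w$, let $g_w^+$ and $g_w^-$ be the averages of $g$ over its positive and negative occurrences. If $w$ is drawn in proportion to its number of occurrences, the left side equals $\mathbb E\,g_w^+g_w^-$.

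Set $w$ true exactly when $g_w^+\ge g_w^-$. The satisfied conjunctions contribute at most $1/L$ to $\rho=\mathbb E\,g$. Every other conjunction contains a false literal. Therefore
$$\rho\le\frac1L+\frac q2\,\mathbb E\min\{g_w^+,g_w^-\}\le\frac1L+\frac q2\sqrt{2\eta\rho}\le\frac1L+\frac\rho2+\frac{q^2\eta}4,$$
which proves (3).

Given $(t,\ell)$, the count $c_\ell$ has mean $z\ge k\Lambda(t,\ell)/2$. For $1\le c\le k$ we have $\psi(1,c)\le\psi(1,c-1)\le k\,a(k)/c$. By (2) and $k\,a(k)\ge1$,
$$\mathbb E\,\psi(1,c_\ell)\le\min\left\{1,\ \frac4z+\frac{2k\,a(k)}z\right\}\le\min\left\{1,\ \frac{12\,a(k)}{\Lambda(t,\ell)}\right\}.$$
We integrate the tail of this bound, using (3) with $\eta=12a(k)/x$:
$$\Phi\le L\left(\frac1L+\int_{1/L}^1\Big(\frac2L+\frac{6q^2a(k)}x\Big)dx\right)=O\big(a(k)\,L\log^3L\big).\tag{4}$$
The last step uses $a(k)\ge1/L$.

Choose $k$ by Lemma 1(c). By Lemma 4(b), every pricing has revenue $O(L\log^3L/\Gamma(L))$. The gap is $\Omega(\Gamma(L)L^{-\beta}/\log^3L)$. Since $L\le\log m=O(L)$, Lemma 1(d) completes the proof. $\square$

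## 4 Product-Specific Budgets

The model of [1] also allows a separate budget $b_{ij}$ for each product, which consumer $j$ can afford when $P_i\le b_{ij}$. Max-Buying keeps its constant ratio in this setting, and a single price still gives $H_m$ under every rule [1, Theorems 3 and 7]. Lemma 3 fails, because a consumer may be unable to afford her other products at the price of the expensive one. For the other rules of the table, the single price is then nearly optimal.

**Theorem 5** *Consider a monotone rule with $\psi(1,c)=O(1/c)$. This includes Random-Buying and every deterministic monotone rule other than Max-Buying. With product-specific budgets, there is no polynomial-time $(\log m)^{1-\varepsilon}$-approximation for any $\varepsilon>0$, unless $P=NP$.*

**Proof:** Use the instance of Theorem 4 with $k=L$, and put $d=\lceil\log_2L\rceil$. The consumer at level $\ell$ keeps budget $2^\ell$ for her target. Her budget for a decoy $(v,\ell')$ becomes $2^{\ell'}$ if $\ell'\le\ell-d$, and 0 otherwise. The satisfiable case still has revenue $\Omega(L^{1-\beta})$.

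Under any pricing she can afford exactly $c_{\ell-d}$ decoys, where $c_i=0$ for $i\le0$. She pays more than $2^{\ell-d}$ only if $\ell$ is lit, the target is her most expensive affordable product, and she buys it. So her expected payment, divided by $2^\ell$, is at most
$$1/L+\mathbf 1[\ell\text{ lit}]\,\psi(1,c_{\ell-d}).$$
Shifting the lit levels by $d$ places, as in Lemma 4, bounds the revenue by $1+d+\Phi$. In the unsatisfiable case this is $O(\log^3L)$, by (4) and $a(L)=O(1/L)$. $\square$

## 5 Conclusion and Open Problems

With one budget per consumer, two simple strategies account for the approximability of regular buying rules, up to the factors stated above. One thins a Max-Buying solution at random. The other assigns prices at random in proportions fitted to the rule. Among deterministic regular rules, under the assumptions of Corollary 1, Max-Buying is isolated: every other rule has a threshold between $\sqrt L$ and $L$ in order of growth, and every rational exponent in that range occurs.

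Several questions remain. For the second most expensive product, our lower bound in terms of $m$ misses $\sqrt{\log m}$ by a factor $(\log m)^\varepsilon$. For general randomized rules, Corollary 1 leaves a factor $O(1+\ln\Gamma(L))$, caused by the difference between $a$ and $\bar a$. We have no matching algorithm for general monotone rules that are not regular. Finally, a price ladder gives Max-Buying a PTAS [1], and we do not know whether it does the same for Median-Buying.
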